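# Balancing weights when only the measurement error variance is known: the cost of refusing to extrapolate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well nonnegative weights can balance covariates that are measured with error when the covariance matrix of the error is known and its distribution is not. Regression-calibrated least squares is root-$n$ consistent in this setting, but uses negative weights. We show that no nonnegative weights computed without the outcomes are consistent in general. We then add the assumption that the observed covariates are gaussian up to a polynomially small error. The minimax risk of nonnegative weights becomes exactly of order $(\log n)^{-k/2}$. The integer $k$ depends on a standardized distance to the target, and jumps when this distance crosses the reciprocal of the largest zero of a Hermite polynomial. Regression-calibrated Stable Balancing Weights attain only $k=1$. Adding $k-1$ linear constraints makes them rate optimal away from the jumps. A positive budget for negative weights changes the rate to $\exp\{-\Theta(\sqrt{\log n})\}$, and the root-$n$ rate does not return until the budget equals the amount that least squares uses. Finally, we find the distance up to which additional known error moments give nonnegative weights the root-$n$ rate.

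## 1 Introduction

We study the problem of reweighting treated units to a target covariate mean when the covariates are observed with additive noise. Survey data often supply the covariance matrix of this noise and nothing more. We ask whether that information is enough for *any* nonnegative weights to balance the true covariates, and, if it is not, how much negative weight is required.

Stable Balancing Weights (SBW; Zubizarreta, 2015) are the least variable weights that meet a set of balance constraints. They do not use the outcomes, and they are *convex*: nonnegative and summing to one. The weights implied by ordinary least squares (OLS) also ignore the outcomes, but may be negative and so may extrapolate (Chattopadhyay and Zubizarreta, 2023). Ridge augmentation permits an intermediate amount of extrapolation (Ben-Michael, Feller and Rothstein, 2021).

The closest work to ours is Rubinstein, Haviland and Choi (2021), henceforth RHC, who combine SBW with regression calibration in a study of Medicaid expansion. They prove consistency when the true covariates and the errors are gaussian. They also show that their estimator may be biased otherwise, whereas calibrated OLS remains consistent (see also Gleser, 1992). Other weighting corrections use a model for the error distribution or replicate measurements (McCaffrey, Lockwood and Setodji, 2013; Wen and Yan, 2024). Lockwood and McCaffrey (2016) characterize the functions of noisy covariates that give valid weights. We know of no earlier lower bound for convex weights when only moments of the error are known.

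Our first contribution is to show that the gap between SBW and OLS applies to every convex weighting method, and to find its size. We obtain the minimax rate for convex weights near the gaussian model, and the budget of negative weight at which the root-$n$ rate returns.

Our second contribution is constructive. We add constraints to the RHC estimator that improve its worst-case rate to the optimal one. We also show that known third moments of the error give convex weights the root-$n$ rate for targets inside an explicit ellipsoid, and not for targets outside it.

The proofs rest on the stability of Cramér's (1936) theorem, by which independent summands of a gaussian are gaussian. Sapogov (1959) proved that this stability is logarithmic in Kolmogorov distance, and Maloshevskii (1968) showed that his rate is sharp (see Linnik and Ostrovskii, 1977; Bobkov, Chistyakov and Götze, 2016). Our bound on cumulants follows Sapogov's truncation argument. We additionally need to describe the regression of one summand on the sum, and to construct summands for which this regression has a prescribed shape.

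Section 2 sets out the problem and Section 3 defines the risk and the estimators. Section 4 describes the results, which Sections 5 and 6 discuss and summarize. Formal statements and proofs are in the Appendix.

## 2 Problem and Data

### 2.1 Data

We observe $(W_i,Y_i)$ for $n$ treated units, where

$$W_i=X_i+\nu_i,\qquad Y_i=\alpha+\beta^\top X_i+e_i. \tag{1}$$

The pairs $(X_i,\nu_i)$ are i.i.d. copies of $(X,\nu)$, where $X$ and $\nu$ are independent vectors in $\mathbb R^q$. The vector $(e_1,\dots,e_n)$ is independent of these pairs and has mean zero. The eigenvalues of its covariance matrix are bounded uniformly in $n$, which allows random effects shared within groups of bounded size.

We treat the first two moments as known, as in the idealized estimator of RHC's Proposition 2. After an affine change of coordinates,

$$\mathbb EX=\mathbb E\nu=0,\qquad \operatorname{Cov}X=\Sigma_X,\qquad \operatorname{Cov}\nu=\Sigma_\nu,\qquad \Sigma_X+\Sigma_\nu=I. \tag{2}$$

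Both matrices are fixed and positive definite. The regression-calibrated covariate is $\tilde X_i=\Sigma_XW_i$.

### 2.2 Nearly gaussian observations

An analyst can inspect the distribution of $W$, but not that of $X$ or $\nu$. We therefore consider models in which $W$ looks gaussian. Let $G\sim N(0,I_q)$. Fix $a>0$, an integer $r\ge2$, and $B>\mathbb E|G|^{2r}$. The class $\mathcal M_n^{r}$ consists of the laws of independent $X,\nu$ that satisfy (2) and the following conditions:

1. The laws of $W$ and $G$ are within $n^{-a}$ in total variation.
2. The moments of $\nu$ up to order $r$ are those of $N(0,\Sigma_\nu)$.
3. $\mathbb E|X|^{2r}\le B$ and $\mathbb E|\nu|^{2r}\le B$.

Our main case is $r=2$, where the second condition adds nothing to (2). If $a>1$, no test based on $W_1,\dots,W_n$ can asymptotically distinguish a member of this class from the gaussian model.

## 3 Methods

### 3.1 Notation

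We write $|\cdot|$ for the Euclidean norm, $x_+$ and $x_-$ for positive and negative parts, and $\mathbb P_n$ for the sample average. The variable $Z$ is standard normal, with density $\varphi$ and distribution function $\Phi$. We set $N=\sqrt{\log n}$.

Let $H_j$ be the monic Hermite polynomials, so that $\mathbb EH_j(Z)H_l(Z)=j!\,1\{j=l\}$. Let $x_j$ be the largest zero of $H_j$. The sequence $x_1=0$, $x_2=1$, $x_3=\sqrt3,\dots$ increases to infinity.

### 3.2 Estimand

Fix a target $\mu\ne0$, such as the covariate mean of the control units. The estimand is $\psi=\alpha+\beta^\top\mu$. A *weighting rule* is any measurable function $\gamma=\gamma(W_1,\dots,W_n)\in\mathbb R^n$ with $\sum_i\gamma_i=1$. It has *budget* $\eta$ if $\sum_i(\gamma_i)_-\le\eta$ always holds, so convex rules have budget zero. Define

$$R_n^r(\gamma)=\sup_{\mathcal M_n^r}\ \sup_{|\beta|\le1}\mathbb E\Big|\sum_i\gamma_iY_i-\psi\Big|,\qquad \mathcal R_n^r(\eta)=\inf_{\gamma\text{ with budget }\eta}R_n^r(\gamma).$$

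We omit the superscript when $r=2$.

Write $\Sigma_X^{-1}\mu=du$ with $d>0$ and $|u|=1$, and let $T=u^\top W$. In the original coordinates, with $\Delta$ the target minus the treated mean,

$$d^2=\Delta^\top\Sigma_X^{-1}(\Sigma_X+\Sigma_\nu)\Sigma_X^{-1}\Delta .$$

The population version of the calibrated OLS weights is $(1+dT_i)/n$, so $d$ is their coefficient of variation. In the gaussian model their total negative weight converges to

$$\eta_0=\mathbb E(1+dZ)_-=d\varphi(1/d)-\Phi(-1/d).$$

### 3.3 Estimation

Let $[t]_N$ denote $t$ clipped to $[-N,N]$. For odd $k$, define $\hat\gamma^{(k)}$ as the minimizer of $\sum_i\gamma_i^2$ subject to

$$\gamma\ge0,\qquad \sum_i\gamma_i=1,\qquad \sum_i\gamma_i\tilde X_i=\mu,\qquad \sum_i\gamma_iH_j([T_i]_N)=0\quad(2\le j\le k). \tag{3}$$

If (3) is infeasible, or the minimum exceeds $(\log n)/n$, we use uniform weights. Apart from this convention, $\hat\gamma^{(1)}$ is the idealized estimator of RHC. The number of added constraints is $k-1$, whatever the dimension $q$.

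## 4 Results

### 4.1 Convex weights

Under (1) and (2) alone, no convex rule is consistent (Proposition 1). This holds even if we know that one of $X$ and $\nu$ is gaussian, but not which one.

Near-normality of $W$ restores consistency, but only at a logarithmic rate. For $m\ge1$, and with $1/x_1=\infty$, define

$$k(d)=\begin{cases}2m-1,& 1/x_{m+1}<d<1/x_m,\\ 2m,& d=1/x_{m+1}.\end{cases}$$

Proposition 2 shows that $\mathcal R_n(0)\asymp(\log n)^{-k(d)/2}$. Proposition 3 shows that (3) attains this rate whenever $k(d)$ is odd, and that calibrated SBW is rate optimal only for $d>1$. Table 1 lists the first cases.

**Table 1.** Order of the worst-case risk. The thresholds $1/x_m$ are rounded.

| Distance to target | Calibrated SBW | Best convex rule | Unrestricted weights |
|---|---|---|---|
| $d>1$ | $(\log n)^{-1/2}$ | $(\log n)^{-1/2}$ | $n^{-1/2}$ |
| $d=1$ | $(\log n)^{-1/2}$ | $(\log n)^{-1}$ | $n^{-1/2}$ |
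| $0.577<d<1$ | $(\log n)^{-1/2}$ | $(\log n)^{-3/2}$ | $n^{-1/2}$ |
| $0.428<d<0.577$ | $(\log n)^{-1/2}$ | $(\log n)^{-5/2}$ | $n^{-1/2}$ |
| $0.350<d<0.428$ | $(\log n)^{-1/2}$ | $(\log n)^{-7/2}$ | $n^{-1/2}$ |

The exponents arise as follows. Cumulants of order $j+1$ and size $N^{-(j-1)}$ can be present in $X$ and $\nu$ with opposite signs, leaving no detectable trace in $W$. Each contributes a bias proportional to the weighted mean of $H_j(T)$. The OLS weights make these means vanish for all $j\ge2$. Convex weights can do so only for $j\le k(d)$, because a probability measure can share only its first $k(d)$ moments with the signed density $(1+dt)\varphi(t)$.

### 4.2 Limited extrapolation

Proposition 2 also gives

$$\mathcal R_n(\eta)=\exp\{-\Theta(\sqrt{\log n})\}\quad(0<\eta<\eta_0),\qquad \mathcal R_n(\eta)\asymp n^{-1/2}\quad(\eta>\eta_0).$$

Any positive budget therefore improves on every power of $\log n$. However, a rule that is allowed 99 percent of the negative weight used by OLS attains no polynomial rate.

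### 4.3 Additional error moments

Suppose that the error moments are gaussian up to order $r$. Proposition 4 shows that convex weights attain $n^{-1/2}$ if $d<x_{\lceil r/2\rceil}$, and only a logarithmic rate if $d>x_{\lceil r/2\rceil}$. For example, errors with vanishing third moments permit root-$n$ convex weighting when $d<1$. This condition says that the effective sample size $n/(1+d^2)$ of the OLS weights exceeds $n/2$. Knowing the fourth moments does not move the threshold, and knowing the fifth moves it to $\sqrt3$.

## 5 Discussion

### 5.1 Methodological considerations and limitations

Our lower bounds cover all rules that do not use the outcomes. These include entropy balancing, the clustered H-SBW criterion of RHC, and weights based on a nonparametric estimate of $\mathbb E[X\mid W]$. Changing the criterion or the calibration model cannot remove the loss.

The upper bounds assume known first and second moments and independent covariate vectors. The dimension, target and error covariance are fixed, and our constants are not uniform in them. We do not determine the constant in the exponent for $0<\eta<\eta_0$. For $r\ge3$ we leave open the boundary case $d=x_{\lceil r/2\rceil}$ and the exact logarithmic exponent beyond it.

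### 5.2 Practical considerations

These are worst-case asymptotic results, and they do not show that the Medicaid estimates of RHC are biased. The errors in that study are sampling errors from hundreds of respondents per region, which is an external reason to think that their higher cumulants are small. Our results show that diagnostics on the observed covariates cannot replace such a reason. They also suggest that analysts with access to microdata should examine the skewness of the sampling errors along with their variance.

## 6 Conclusion

The covariance matrix of the measurement error suffices for root-$n$ estimation with signed weights. With convex weights it does not suffice for consistency, and it yields only logarithmic rates even when the observed covariates are indistinguishable from gaussian. A polynomial rate requires either further information or as much negative weight as least squares uses.

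## Appendix A: Proofs

Section A.1 states the main propositions, Section A.2 states four auxiliary ones, and Section A.3 proves them in order. The constants $c,C>0$ may change from line to line. They depend on the fixed parameters, but not on $n$ or on the law in $\mathcal M_n^r$. Except in Proposition 1, $n$ is sufficiently large.

### A.1 Risk of weighting rules

**Proposition 1.** *There are two laws satisfying (2) under which $W$ has the same distribution and $X$ has a positive density on $\mathbb R^q$. In the first $X$ is gaussian, and in the second $\nu$ is gaussian. For every $n$ and every convex rule, $\sup_{|\beta|\le1}\mathbb E|\sum_i\gamma_iY_i-\psi|\ge c$ under at least one of them.*

The next proposition is our main result.

**Proposition 2.**

*(a) $\mathcal R_n(0)\asymp(\log n)^{-k(d)/2}$.*

*(b) If $0<\eta<\eta_0$, then $e^{-C\sqrt{\log n}}\le\mathcal R_n(\eta)\le e^{-c\sqrt{\log n}}$.*

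*(c) If $\eta>\eta_0$, or if $\eta=\eta_0$ and $a\ge2/3$, then $\mathcal R_n(\eta)\asymp n^{-1/2}$.*

**Proposition 3.** *If $k$ is odd and $k\le k(d)$, then $R_n(\hat\gamma^{(k)})\le C(\log n)^{-k/2}$. Moreover, $R_n(\hat\gamma^{(1)})\asymp(\log n)^{-1/2}$ for every $d>0$.*

**Proposition 4.** *Let $r\ge3$ and $m=\lceil r/2\rceil$. If $d<x_m$, then $\mathcal R_n^r(0)\asymp n^{-1/2}$. If $d>x_m$, then $\mathcal R_n^r(0)\ge(\log n)^{-C}$.*

### A.2 Decompositions of a nearly gaussian vector

For $g:\mathbb R\to\mathbb R$ put

$$a_j(g)=\mathbb E\,g(Z)H_j(Z),\qquad L(g)=\mathbb E(1+dZ)g(Z)=a_0(g)+d\,a_1(g).$$

Let $\|g\|_{\rm Lip}$ be $|g(0)|$ plus the Lipschitz constant of $g$. Proposition 5 bounds the imbalance in the true covariates when the weights are proportional to $g(T_i)$.

**Proposition 5.** *There are $C_1,c_1>0$ such that, with $J=\lfloor N^2/(4C_1)^2\rfloor$, every law in $\mathcal M_n$ and every Lipschitz $g$ satisfy*

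$$\mathbb E\big|\mathbb P_n\,g(T)(X-\mu)\big|\le|a_1(g)-d\,a_0(g)|+\sum_{j=2}^J\Big(\frac{C_1}{N}\Big)^{j-1}|a_j(g)|+\|g\|_{\rm Lip}\,n^{-c_1}.$$

Proposition 6 converts a measure that agrees with $L$ on polynomials into a weighting rule.

**Proposition 6.** *Fix $\eta\ge0$. There is $\varepsilon\in(0,1/(8C_1)]$ with the following property. Let $\Gamma$ be a signed measure on $[-M,M]$, where $M\le\varepsilon N$, whose negative part has mass at most $\min(\eta,1)/2$. Suppose that $\int p\,\mathrm d\Gamma=L(p)$ for all polynomials of degree at most $\ell$, where $\ell\ge1$. Then*

$$\mathcal R_n(\eta)\le Ce^{-N}+C\sum_{\ell<j\le J}(C_1/N)^{j-1}(M+1+\sqrt j)^j .$$

The restrictions on $M$ and $J$ imply

$$(C_1/N)(M+1+\sqrt j)\le1/2\qquad(j\le J). \tag{4}$$

Proposition 7 shows that a small analytic perturbation of the gaussian cumulant generating function is, up to a negligible error, that of a probability law.

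**Proposition 7.** *Fix $r\ge2$ and let $\tau$ be sufficiently large. Let $\Xi$ be analytic near the disc $|z|\le2\tau$ and real on the real axis. Suppose that $|\Xi''|\le1/10$ on the disc and $\Xi(z)=O(z^{r+1})$ at zero. Put $K(z)=z^2/2+\Xi(z)$. There is a random variable $\xi$ with $|\xi|\le\tau/5$, whose first $r$ moments are those of $Z$, such that*

$$\big|\mathbb E\,\xi^je^{it\xi}-(e^K)^{(j)}(it)\big|\le e^{-c\tau^2}\qquad(|t|\le\tau,\ 0\le j\le2r).$$

*The constant $c$ and the threshold for $\tau$ depend only on $r$.*

Proposition 8 deduces that an accurate rule must nearly reproduce OLS-weighted averages of smooth functions. We write $\mathbb E_0$ for expectation when $X$ and $\nu$ are gaussian.

**Proposition 8.** *Fix $r\ge2$, $\eta\ge0$, and a bounded subset of a finite-dimensional space of real polynomials or real trigonometric polynomials. There are $C_2,\theta>0$ with the following property. Let $p$ belong to this subset, with $a_j(p)=0$ for $2\le j\le r-1$, and put $\bar p(z)=\mathbb Ep(z+Z)$. Suppose that $0<\delta\le1$ and*

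$$\delta\,|\bar p'(z)-\bar p'(0)|\le\theta\qquad\text{for all complex }|z|\le C_2N .$$

*Then every rule with budget $\eta$ satisfies*

$$R_n^r(\gamma)\ge c\,\mathbb E_0\min\Big\{\delta\Big|\sum_i\gamma_ip(T_i)-L(p)\Big|,\,1\Big\}-\frac Cn .$$

### A.3 Proofs

We use three facts repeatedly. First, under any law and for any rule,

$$\frac1q\,\mathbb E\Big|\sum_i\gamma_i\mathbb E[X_i\mid W_i]-\mu\Big|\le\sup_{|\beta|\le1}\mathbb E\Big|\sum_i\gamma_iY_i-\psi\Big|\le\mathbb E\Big|\sum_i\gamma_iX_i-\mu\Big|+C\,\mathbb E|\gamma|. \tag{5}$$

The left inequality is Jensen's inequality given $W_1,\dots,W_n$, averaged over the coordinate vectors $\beta$. The right one uses the bound on the covariance of the outcome errors. By Cauchy–Schwarz, using uniform weights on an event of probability $\pi$ contributes at most $C\sqrt\pi$ to the right side.

Second, suppose that $|f(w)|\le\Lambda(1+|w|)^j$ with $j<2r$. A maximal coupling and Hölder's inequality give, on $\mathcal M_n^r$,

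$$|\mathbb Ef(W)-\mathbb Ef(G)|\le C\Lambda\,n^{-a(1-j/(2r))}. \tag{6}$$

Third, let $z_1,\dots,z_m$ be the zeros of $H_m$, which are symmetric about zero. Gauss quadrature (Szegő, 1975, Section 3.4) provides $w_l>0$ with $\mathbb Ep(Z)=\sum_lw_lp(z_l)$ whenever $\deg p\le2m-1$. Hence

$$L(p)=\sum_{l=1}^mw_l(1+dz_l)p(z_l)\qquad(\deg p\le2m-2). \tag{7}$$

A nonzero nonnegative polynomial of degree at most $2m-1$ has degree at most $2m-2$. Its real zeros are multiple, so it cannot vanish at all $m$ nodes. Therefore

$$\mathbb E(1+vZ)p(Z)>0\quad\text{if }|v|\,x_m<1,\ p\ge0,\ p\not\equiv0,\ \deg p\le2m-1. \tag{8}$$

Finally, fix $s>0$ with $2s^2I\preceq\Sigma_X$ and $2s^2I\preceq\Sigma_\nu$. Let $G_1\sim N(0,\Sigma_X-s^2uu^\top)$ and $G_2\sim N(0,\Sigma_\nu-s^2uu^\top)$ be independent of each other and of all other auxiliary variables. Both are nondegenerate.

**Proof of Proposition 1.** Let $U$ be independent of $Z$, have mean zero, and take the two values $s^2d/2$ and $-2/d$. Its variance is $s^2$. Define

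$$(X,\nu)=(G_1+sZu,\ G_2+Uu),\qquad (X',\nu')=(G_1+Uu,\ G_2+sZu).$$

Both pairs satisfy (2) and have the same sum $W$. The variable $sZ-s^2u^\top\Sigma_X^{-1}X$ is jointly gaussian with $X$ and uncorrelated with it, so it is independent of $(X,\nu)$. Thus $\mathbb E[sZ\mid W]=s^2u^\top\Sigma_X^{-1}\mathbb E[X\mid W]$.

Let $V=\sum_i\gamma_i\mathbb E[X_i\mid W_i]-\mu$, and define $V'$ in the same way from $X'$. Since $u^\top\Sigma_X^{-1}\mu=d$,

$$u^\top(V'-V)+s^2u^\top\Sigma_X^{-1}V=\sum_i\gamma_i\mathbb E[U_i\mid W_i]-s^2d\le-s^2d/2 ,$$

where the inequality uses convexity. So $|V|+|V'|\ge c$ for every sample, and (5) gives the result. ∎

**Proof of Proposition 2.**

*(a) Lower bound.* Let $1/x_{m+1}\le d<1/x_m$ and put $Q(t)=H_{m+1}(t)/(t+x_{m+1})$, a monic polynomial of degree $m$. By (7) with $m+1$ nodes, $L(Q^2)$ is a positive multiple of $1-d\,x_{m+1}$.

If $d>1/x_{m+1}$, then $L(Q^2)<0$, whereas $\sum_i\gamma_iQ(T_i)^2\ge0$ for every convex rule. Proposition 8 applies with $p=Q^2$ and $\delta=cN^{-(2m-1)}$. It gives $\mathcal R_n(0)\ge cN^{-(2m-1)}$.

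If $d=1/x_{m+1}$, then $L(Q^2)=0$ and

$$L(tQ^2)=d\,\mathbb E[H_{m+1}(Z)\,ZQ(Z)]=d\,(m+1)!.$$

Take $p(t)=Q(t)^2\{1-t/(2N)\}$, so that $L(p)=-d(m+1)!/(2N)$. The choice $\delta=cN^{-(2m-1)}$ is again admissible. In the gaussian model, $\max_iT_i\le2N$ with probability at least $1-1/n$, and then $\sum_i\gamma_ip(T_i)\ge0$. Hence $\mathcal R_n(0)\ge cN^{-2m}$.

*(a) Upper bound.* For odd $k(d)$ this is Proposition 3. Let $d=1/x_{m+1}$ and $k=2m$. Formula (7) with $m+1$ nodes defines a probability measure $\Gamma$ that agrees with $L$ up to degree $k$. Apply Proposition 6 with $M=x_{m+1}$ and $\ell=k$. By (4), the sum there is at most

$$(C_1/N)^k\sum_{j>k}(M+1+\sqrt j)^{k+1}2^{-(j-1-k)}\le CN^{-k}.$$

*(b) Lower bound.* The indicator of $(-\infty,-1/d)$ has $L$-value $-\eta_0$. Restrict it to a long symmetric interval, extend it periodically, and take a Fejér mean of high order. By dominated convergence we obtain a fixed trigonometric polynomial $p$ with $0\le p\le1$ and $L(p)<-\eta$. Every rule with budget $\eta$ has $\sum_i\gamma_ip(T_i)\ge-\eta$. The function $\bar p$ is also a trigonometric polynomial, so $|\bar p'(z)|\le Ce^{C|z|}$. Proposition 8 therefore applies with $\delta=e^{-CN}$ for a large $C$.

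*(b) Upper bound.* Let $M=\varepsilon N$ and $\ell=\lfloor\omega M\rfloor$, where $\omega>0$ is a small constant. Bernstein's inequality states that a polynomial of degree $\ell$ bounded by one on $[-1,1]$ is bounded by $\varrho^\ell$ on the ellipse with foci $\pm1$ and semi-axis sum $\varrho$ (DeVore and Lorentz, 1993, Chapter 4). The ellipse through $z$ has $\varrho\le|z|+\sqrt{1+|z|^2}\le e^{|z|}$.

So if $\deg p\le\ell$ and $|p|\le1$ on $[-M,M]$, then $|p(z)|\le e^{\omega|z|}$. Cauchy's estimate on circles of radius $1/\omega$ gives $|p'(x)|\le\omega e^{1+\omega|x|}$. Hence $|p(x)-p(0)|\le e(e^{\omega|x|}-1)$ and

$$|L(p)-p(d)|\le e\,\mathbb E\big[|1+dZ|(e^{\omega|Z|}-1)\big]+e(e^{\omega d}-1).$$

Choose $\omega$ so that the right side is at most $\min(\eta,1)/2$. By the Hahn–Banach and Riesz theorems, the functional $p\mapsto L(p)-p(d)$ on polynomials of degree at most $\ell$ is represented by a signed measure on $[-M,M]$ with at most this total variation. Add a unit mass at $d$ to obtain $\Gamma$. Proposition 6 and (4) give $\mathcal R_n(\eta)\le Ce^{-N}+CN2^{-\ell}\le e^{-cN}$.

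*(c) Upper bound.* Let $\gamma_i=\{1+d(T_i-\bar T)\}/n$, where bars denote sample means. Then $\mathbb E|\gamma|^2\le C/n$, and

$$\sum_i\gamma_iX_i-\mu=\bar X+d(\mathbb P_nTX-\Sigma_Xu)-d\bar T\bar X$$

has expected norm $O(n^{-1/2})$. The negative weight $\hat\eta=\sum_i(\gamma_i)_-$ is within $O(n^{-1/2})$ in $L^2$ of $\mathbb E(1+dT)_-$, which equals $\eta_0+O(n^{-3a/4})$ by (6). Under either hypothesis, $\kappa=\min(1,\eta/\hat\eta)$ therefore satisfies $\mathbb E(1-\kappa)^2\le C/n$. The rule $\kappa\gamma_i+(1-\kappa)/n$ has budget $\eta$. Its risk is $O(n^{-1/2})$ by (5) and Cauchy–Schwarz.

*(c) Lower bound.* Take the gaussian model and $\beta=u$. Given all $W_i$ and $e_i$, the estimator is normal with variance $|\gamma|^2u^\top(\Sigma_X-\Sigma_X^2)u\ge c/n$. Hence $\mathcal R_n^r(\eta)\ge cn^{-1/2}$ for all $r$ and $\eta$. ∎

**Proof of Proposition 3.** Write $k=2m-1$. The condition $k\le k(d)$ implies $d\,x_m<1$.

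*Population solution.* Consider the convex function $p\mapsto\frac12\mathbb E\,p(Z)_+^2-L(p)$ on polynomials of degree at most $k$. It tends to infinity along every ray from the origin: quadratically if $p$ is positive somewhere, and by (8) otherwise. So it has a minimizer $p^*=\sum_{j=0}^k\theta_jH_j$. The first-order conditions say that $g^*=p^*_+$ has $a_0=1$, $a_1=d$, and $a_j=0$ for $2\le j\le k$.

Define

$$g(t)=\Big\{\theta_0+\theta_1t+\sum_{j=2}^k\theta_jH_j([t]_N)\Big\}_+,\qquad \gamma_i^*=g(T_i)/n.$$

Then $\|g\|_{\rm Lip}\le CN^k$ and $\mathbb E\{g(Z)-g^*(Z)\}^2\le n^{-c}$. Also $|a_j(g)|\le C\sqrt{j!}$ by Cauchy–Schwarz. Up to $j=J$, successive terms of $(C_1/N)^{j-1}\sqrt{j!}$ have ratio at most $1/4$. Proposition 5 therefore gives

$$\mathbb E\Big|\sum_i\gamma_i^*(X_i-\mu)\Big|\le CN^{-k}. \tag{9}$$

*Sample solution.* The equality constraints in (3) can be written $\sum_i\gamma_ih(W_i)=b$, where

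$$h(w)=\big(1,\ w,\ H_2([u^\top w]_N),\dots,H_k([u^\top w]_N)\big),\qquad b=(1,\ du,\ 0,\dots,0).$$

We have $n\gamma_i^*=\{\vartheta^\top h(W_i)\}_+$ for the fixed vector $\vartheta=(\theta_0,\theta_1u,\theta_2,\dots,\theta_k)$. Put $b^*=\sum_i\gamma_i^*h(W_i)$. Choose a fixed ball $\mathcal B$ on which $g^*(u^\top w)\ge c$, and put $\hat S=\mathbb P_n1_{\mathcal B}(W)h(W)h(W)^\top$. On $\mathcal B$ the components of $h$ are linearly independent polynomials.

By (6) and Chebyshev's inequality, there is an event $\mathcal E$ of probability at least $1-n^{-c}$ on which $|b-b^*|\le n^{-c}$ and $\|\hat S^{-1}\|\le C$. On $\mathcal E$ we have $n|\gamma^*|^2=\vartheta^\top b^*\le C$, and the weights

$$\tilde\gamma_i=\gamma_i^*+n^{-1}1_{\mathcal B}(W_i)\,h(W_i)^\top\hat S^{-1}(b-b^*)$$

satisfy (3), with $n|\tilde\gamma|^2\le n|\gamma^*|^2+Cn^{-c}$. So $\hat\gamma=\hat\gamma^{(k)}$ is the minimizer in (3) on this event. Since $\hat\gamma\ge0$, we have $n\gamma^{*\top}(\hat\gamma-\gamma^*)\ge\vartheta^\top(b-b^*)$. Consequently

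$$n|\hat\gamma-\gamma^*|^2=n|\hat\gamma|^2-n|\gamma^*|^2-2n\gamma^{*\top}(\hat\gamma-\gamma^*)\le Cn^{-c}. \tag{10}$$

By Cauchy–Schwarz, replacing $\gamma^*$ by $\hat\gamma$ on $\mathcal E$ changes (9) by $O(n^{-c})$. Off $\mathcal E$ we still have $n|\hat\gamma|^2\le\log n$, so the complement contributes $O(Nn^{-c})$. The upper bound follows from (5).

*Lower bound for $k=1$.* Here $g^*(t)=(\theta_0+\theta_1t)_+$, and $\theta_1\ne0$ because $d>0$. By (10), in the gaussian model,

$$\sum_i\hat\gamma_iH_2(T_i)\ \to_p\ a_2(g^*)=|\theta_1|\,\varphi(\theta_0/\theta_1)>0 .$$

Since $L(H_2)=0$, Proposition 8 with $p=H_2$ and $\delta=c/N$ gives $R_n(\hat\gamma^{(1)})\ge c/N$. ∎

**Proof of Proposition 4.**

*The case $d<x_m$.* We combine Chebyshev's extremal polynomial (Szegő, 1975, Section 7.72) with a moment correction of the kind used in polynomial regression (Chan and Mak, 1985). Let $Q(t)=H_m(t)/(t-x_m)$. Orthogonality gives $\mathbb EZQ(Z)^2=x_m\mathbb EQ(Z)^2$. Define

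$$g_0(w)=\frac d{x_m}\,\frac{Q(u^\top w)^2}{\mathbb EQ(Z)^2}+\Big(1-\frac d{x_m}\Big)\frac{1+|w|^2}{1+q}.$$

This polynomial has degree $2m-2\le r-1$. It satisfies $g_0(w)\ge c_0(1+|w|^2)$ for some $c_0>0$, as well as $\mathbb Eg_0(G)=1$ and $\mathbb Eg_0(G)G=du$.

The identity $\mathbb Eg_0(W)\nu=\Sigma_\nu\mathbb E\nabla g_0(W)$ holds for gaussian $\nu$ by integration by parts. Given $X$, it involves only moments of $\nu$ up to order $r$, so it holds throughout $\mathcal M_n^r$. Therefore

$$V=g_0(W)(W-\mu)-\Sigma_\nu\nabla g_0(W)$$

has the same mean as $g_0(W)(X-\mu)$. This mean is $du-\mu-\Sigma_\nu du=0$ when $W$ is gaussian, so by (6) it tends to zero uniformly over the class.

Put $v=-\Sigma_X^{-1}\mathbb P_nV$ and $g(w)=g_0(w)+v^\top w$. With probability $1-O(1/n)$ we have $|v|\le c_0$, and hence $g\ge c_0/2$. Use weights proportional to $g(W_i)$ on this event, and uniform weights otherwise. We have

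$$\mathbb P_ng(W)(X-\mu)=\mathbb P_n\{g_0(W)(X-\mu)-V\}+\mathbb P_n\{(X-\mu)W^\top-\Sigma_X\}\,v .$$

Both expressions in braces have mean zero and bounded variance, and $\mathbb E|\gamma|^2\le C/n$. By (5) the risk is $O(n^{-1/2})$. The matching lower bound was proved with Proposition 2(c).

*The case $d>x_m$.* Choose $d'\in(1/d,1/x_m)$. We claim that some polynomial $p\ge0$ satisfies

$$\mathbb E\,p(Z)f(Z)=\mathbb E(1-d'Z)f(Z)\qquad\text{for all polynomials $f$ with }\deg f\le r-1 .$$

As $p$ varies, the functionals on the left form a convex cone in a finite-dimensional space. If the claim fails, separation gives a nonzero $f$ of degree at most $r-1\le2m-1$ with $\mathbb E(1-d'Z)f(Z)\le0$ and $\mathbb EQ(Z)^2f(Z)\ge0$ for every polynomial $Q$. Polynomials are dense in $L^2((1+|f|)\varphi)$, because this measure has exponential moments. So the second property forces $f\ge0$, which contradicts (8).

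The polynomial $p$ has $a_j(p)=0$ for $2\le j\le r-1$, and $L(p)=1-dd'<0$. Every convex rule has $\sum_i\gamma_ip(T_i)\ge0$. Proposition 8 with $\delta=cN^{-\deg p}$ completes the proof. ∎

**Proof of Proposition 5.**

*Step 1: cumulants.* Since $\Pr(|\nu|\le\sqrt{2q})\ge1/2$, independence gives

$$\Pr(|X|>x)\le2\Pr(|W|>x-\sqrt{2q})\le Ce^{-x^2/4}+2n^{-a}.$$

The same bound holds for $\nu$. Let $X^*=X1\{|X|\le2\sqrt aN\}$, define $\nu^*$ likewise, and put $W^*=X^*+\nu^*$. Truncation changes these vectors with probability $O(n^{-a})$. Also $\Pr(|X^*|>x)\le Ce^{-x^2/4}$ for all $x$. Using $tx\le x^2/8+2t^2$, we obtain $\mathbb Ee^{t|X^*|}\le Ce^{2t^2}$, and similarly for $\nu^*$. Coupling $W^*$ with $G$ and applying Cauchy–Schwarz gives

$$\big|\mathbb Ee^{z^\top W^*}-e^{z^\top z/2}\big|\le Cn^{-a/2}e^{8|z|^2}\qquad(z\in\mathbb C^q).$$

Let $\rho=\sqrt aN/6$. For $|z|\le\rho$ the right side is smaller than $|e^{z^\top z/2}|$. So $\mathbb Ee^{z^\top W^*}$ has no zeros in this ball, and neither does its factor $\mathbb Ee^{z^\top X^*}$.

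Thus $K(z)=\log\mathbb Ee^{z^\top X^*}$ is analytic there, with $K(0)=0$ and $\operatorname{Re}K\le CN^2$. The Borel–Carathéodory inequality on complex lines gives $|K|\le CN^2$ for $|z|\le\rho/2$. Cauchy's estimate then gives $|\nabla K|\le CN$ for $|z|\le\rho/4$. Write $\nabla K(\zeta u)=\sum_{j\ge0}b_j\zeta^j$. For a suitable $C_1$,

$$|b_j|\le CN(4/\rho)^j\le(C_1/N)^{j-1}\qquad(j\ge2). \tag{11}$$

The fourth moment bound gives $b_0=\mathbb EX^*=O(n^{-c})$ and $b_1=\operatorname{Cov}(X^*)u=\Sigma_Xu+O(n^{-c})$.

*Step 2: Fourier transforms.* Let $\Pi=\sum_{j=2}^Jb_jH_j$. By (11), $j!\le J^{j-1}$ and $C_1\sqrt J/N\le1/4$, we have $\mathbb E|\Pi(Z)|^2\le1$. We claim that

$$\sup_{t\in\mathbb R}\big|\mathbb E[(X-\Sigma_XW)e^{itT}]-\mathbb E[\Pi(Z)e^{itZ}]\big|\le Cn^{-c}. \tag{12}$$

The second expectation equals $e^{-t^2/2}\sum_{j=2}^Jb_j(it)^j$. By (6), uniformly in $t$,

$$\mathbb Ee^{itT}=e^{-t^2/2}+O(n^{-c}),\qquad \mathbb EWe^{itT}=itu\,e^{-t^2/2}+O(n^{-c}). \tag{13}$$

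Suppose that $|t|\le\rho/8$. Independence gives $\mathbb EX^*e^{itu^\top W^*}=\nabla K(itu)\,\mathbb Ee^{itu^\top W^*}$. Hence

$$\mathbb EXe^{itT}=e^{-t^2/2}\sum_{j\ge0}b_j(it)^j+O(n^{-c}).$$

By (11), the terms with $j>J$ total at most $CN2^{-J}=O(n^{-c})$. The terms with $j\le1$ cancel $\Sigma_X\mathbb EWe^{itT}$ up to $O(n^{-c})$. This proves (12) for such $t$.

Now suppose that $|t|>\rho/8$. Fix a coordinate $l$ and put $A_1=\mathbb EX_le^{itT}$ and $A_2=\mathbb E\nu_le^{itT}$. By independence,

$$A_1+A_2=\mathbb EW_le^{itT},\qquad A_1A_2=\mathbb Ee^{itT}\cdot\mathbb EX_le^{itu^\top X}\cdot\mathbb E\nu_le^{itu^\top\nu}.$$

Both are $O(n^{-c})$ by (13). Since $A_1^2=A_1(A_1+A_2)-A_1A_2$ and $|A_1|\le1$, we get $A_1=O(n^{-c})$. So the first expectation in (12) is $O(n^{-c})$. For the second, $|t|^je^{-t^2/4}\le J^{j/2}$ when $j\le J$, which gives the bound $\sqrt J\,e^{-t^2/4}=O(n^{-c})$. This proves (12).

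*Step 3: Lipschitz functions.* Consider the vector measure

$$D(\mathrm dx)=\mathbb E[(X-\Sigma_XW)1\{T\in\mathrm dx\}]-\Pi(x)\varphi(x)\,\mathrm dx.$$

It satisfies $\int(1+x^2)\,|D|(\mathrm dx)\le C$. Let $\|g\|_{\rm Lip}\le1$ and $M\ge1$. Let $g_M$ be $g$ times the piecewise linear cutoff that equals one on $[-M,M]$ and zero outside $[-2M,2M]$. Then $|\int(g-g_M)\,\mathrm dD|\le C/M$.

The $L^2$ norms of $g_M$ and $g_M'$ are $O(M^{3/2})$. By Cauchy–Schwarz and Plancherel, so is the $L^1$ norm of the Fourier transform of $g_M$. Thus (12) gives $|\int g_M\,\mathrm dD|\le CM^{3/2}n^{-c}$. Taking $M$ to be a small power of $n$, we obtain for every Lipschitz $g$

$$\Big|\mathbb E\,g(T)(X-\Sigma_XW)-\sum_{j=2}^Jb_ja_j(g)\Big|\le C\|g\|_{\rm Lip}n^{-c}.$$

By (6), $\mathbb E\,g(T)(\Sigma_XW-\mu)=\{a_1(g)-d\,a_0(g)\}\Sigma_Xu+O(\|g\|_{\rm Lip}n^{-c})$, and $|\Sigma_Xu|\le1$. Finally, $g(T)(X-\mu)$ has second moment at most $C\|g\|_{\rm Lip}^2$. Passing to the sample average therefore adds $O(\|g\|_{\rm Lip}n^{-1/2})$. ∎

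**Proof of Proposition 6.** The measure $\Gamma$ has mass one and total variation at most two. Define $g$ by letting $g\varphi$ be the convolution of $\Gamma$ with the triangular density on $[-e^{-N},e^{-N}]$. Then $a_0(g)=1$, $a_1(g)=d$, $\mathbb Eg(Z)_-\le\eta/2$, and

$$\|g\|_{\rm Lip}\le Ce^{2N}(M+1)e^{(M+1)^2/2}\le n^{\varepsilon^2}.$$

Choose $\varepsilon\le1/(8C_1)$ with $\varepsilon^2\le\min(c_1,a,1)/4$.

The representation $H_j(x)=\mathbb E(x+iZ)^j$ and Minkowski's inequality give $|H_j(x)|\le(|x|+\sqrt j)^j$. Hence $|a_j(g)|\le2(M+1+\sqrt j)^j$ for all $j$. For $2\le j\le\ell$ we have $\int H_j\,\mathrm d\Gamma=0$. Since $H_j'=jH_{j-1}$, it follows that

$$|a_j(g)|\le2e^{-N}j\,(M+1+\sqrt j)^{j-1}.$$

By (4), these indices contribute $O(e^{-N})$ in Proposition 5. So $\mathbb E|\mathbb P_ng(T)(X-\mu)|$ obeys the asserted bound.

Use the weights $g(T_i)/\{n\mathbb P_ng(T)\}$ if $\mathbb P_ng(T)\ge1/2$ and their total negative weight is at most $\eta$. Otherwise use uniform weights. When $\eta=0$ the second requirement is automatic, because $g\ge0$. By (6) and Chebyshev's inequality applied to $g$ and $g_-$, uniform weights are used with probability $O(n^{-c})$. Also $\mathbb E|\gamma|=O(n^{-c})$, so (5) gives the result. ∎

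**Proof of Proposition 7.** We use a saddle-point argument. For real $y$ in the disc, $0.9\le K''(y)\le1.1$ and $0.45y^2\le K(y)\le0.55y^2$. For $y+it$ in the disc,

$$K(y+it)=K(y)+itK'(y)-t^2/2+E_y(t),\qquad|E_y(t)|\le t^2/20. \tag{14}$$

Fix a smooth even function $\chi$ with values in $[0,1]$, equal to one on $[-1,1]$ and zero outside $[-3/2,3/2]$. Define

$$f_0(x)=\frac1{2\pi}\int\chi(t/\tau)\,e^{K(it)-itx}\,\mathrm dt .$$

This is a real Schwartz function, and $\int x^je^{itx}f_0(x)\,\mathrm dx=(e^K)^{(j)}(it)$ for $|t|\le\tau$.

Let $y$ be real, with $|y|\le\tau/4$ and $xy\ge0$. Shift the segment $[-i\tau,i\tau]$ to $[y-i\tau,y+i\tau]$. By (14), the horizontal sides and the range $|t|>\tau$ contribute $O(\tau e^{-0.4\tau^2})$. Hence

$$2\pi f_0(x)=\int_{-\tau}^{\tau}e^{K(y+it)-(y+it)x}\,\mathrm dt+O(\tau e^{-0.4\tau^2}). \tag{15}$$

*Positivity for $|x|\le\tau/5$.* Choose $y$ with $K'(y)=x$. Then $xy\ge0$ and $|y|\le|x|/0.9\le\tau/4$. The integral in (15) equals $e^{K(y)-xy}\int_{-\tau}^\tau e^{-t^2/2+E_y(t)}\,\mathrm dt$. For large $\tau$, the real part of this last integral is at least

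$$\int_{-\tau}^\tau e^{-t^2/2}\,\mathrm dt-\int_{\mathbb R}e^{-t^2/2}(e^{t^2/20}-1)\,\mathrm dt\ge2 .$$

Also $K(y)-xy\ge-x^2/0.9\ge-\tau^2/22$. Therefore $f_0(x)\ge\frac14e^{-x^2/0.9}$.

*Smallness for $|x|>\tau/5$.* Take $y=\operatorname{sign}(x)\,\tau/5$. Then $K(y)-xy\le-0.45\tau^2/25$, so (14) and (15) give $|f_0(x)|\le Ce^{-\tau^2/60}$. On $|t|\le3\tau/2$ we have $|e^{K(it)}|\le1$ and $|K'(it)|\le C\tau$, and each higher derivative of $K$ is bounded by Cauchy's estimate. Integrating by parts $4r+4$ times gives $|f_0(x)|\le C\tau^{4r+5}|x|^{-4r-4}$. The geometric mean of these two bounds yields

$$\int_{|x|>\tau/5}|x|^{2r}|f_0(x)|\,\mathrm dx\le e^{-c\tau^2}.$$

The moments of $f_0$ of orders $0,\dots,r$ are gaussian, because $\Xi(z)=O(z^{r+1})$. Restrict $f_0$ to $[-\tau/5,\tau/5]$, and restore these moments by adding a polynomial of degree at most $r$ on $[-1,1]$. Its coefficients are $O(e^{-c\tau^2})$, and $f_0\ge c$ on $[-1,1]$. The result is a probability density with the stated properties. ∎

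**Proof of Proposition 8.**

*Step 1: an alternative law.* Put $p^\circ(t)=p(t)-a_0(p)-a_1(p)t$. Note that $\bar p^{(j)}(0)=a_j(p)$. Define $\Xi$ by $\Xi(0)=0$ and

$$\Xi'(z)=\delta\,\mathbb Ep^\circ(z+Z)=\delta\{\bar p(z)-\bar p(0)-\bar p'(0)z\}.$$

Then $\Xi(z)=O(z^{r+1})$. With $\theta=s^2/10$ and $\tau=sC_2N/2$, Proposition 7 applies to both functions $\pm\Xi(z/s)$. Let $\xi_+$ and $\xi_-$ be the resulting variables, taken independent, and set

$$X=G_1+s\xi_+u,\qquad\nu=G_2+s\xi_-u .$$

Write $\mathbb E_1$ for expectation under this law. It satisfies (2), and $\nu$ has gaussian moments up to order $r$. By Cauchy's estimate, $\Xi^{(j)}(0)=O(N^{2-j})$ for each $j\ge3$. So the moments of $\xi_\pm$ up to order $2r$ converge to those of $Z$, and the bound $B$ holds.

*Step 2: the law of $W$ and the regression of $X$ on $W$.* Let $F(w)=\Sigma_Xw+\delta\,p^\circ(u^\top w)u$. For $t\in\mathbb R^q$,

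$$\mathbb EF(G)e^{it^\top G}=\{i\Sigma_Xt+\Xi'(iu^\top t)u\}\,e^{-|t|^2/2}.$$

Consider the two differences

$$\mathbb E_1e^{it^\top W}-e^{-|t|^2/2},\qquad \mathbb E_1Xe^{it^\top W}-\mathbb EF(G)e^{it^\top G}.$$

For $|u^\top t|\le C_2N/2$, factor the expectations using independence and apply Proposition 7 with $j=0,1$. The factors $e^{\pm\Xi(iu^\top t)}$ cancel, and $G_1+G_2$ supplies gaussian decay. So both differences are at most $Ce^{-c|t|^2}n^{-cC_2^2}$. For all other $t$, each term is at most $Ce^{-c|t|^2}$, because $\bar p$ grows at most exponentially. Both differences thus have $L^1$ norm $O(n^{-cC_2^2})$, where $c$ does not depend on $C_2$.

Let $f_W$ and $f_G$ be the densities of $W$ and $G$. Fourier inversion bounds both $f_W-f_G$ and $\mathbb E_1[X\mid W=\cdot\,]f_W-Ff_G$ uniformly by $O(n^{-cC_2^2})$. We integrate these bounds over $|w|\le N^2$. The region $|w|>N^2$ contributes $O(e^{-cN^4})$, because $|\xi_\pm|\le CN$ and $F$ grows polynomially. For a large enough constant $C_2$ we conclude that

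$$\int|f_W-f_G|+\mathbb E_1\big|\mathbb E_1[X\mid W]-F(W)\big|\le n^{-\max(a,2)}. \tag{16}$$

In particular, the alternative law belongs to $\mathcal M_n^r$.

*Step 3: comparison.* Put $A=\sum_i\gamma_i\Sigma_XW_i-\mu$ and $S=\sum_i\gamma_ip^\circ(T_i)$. In the gaussian model $\mathbb E_0[X\mid W]=\Sigma_XW$. Since $|\gamma_i|\le1+\eta$, (5) and (16) give

$$qR_n^r(\gamma)\ge\mathbb E_0|A|,\qquad qR_n^r(\gamma)\ge\mathbb E_1|A+\delta Su|-C/n .$$

By (16), the two laws of $(W_1,\dots,W_n)$ are within $1/n$ in total variation. Truncating both integrands at one and adding,

$$2qR_n^r(\gamma)\ge\mathbb E_0\min\{|A|+|A+\delta Su|,\,1\}-C/n .$$

Finally, $\sum_i\gamma_ip(T_i)-L(p)=S+a_1(p)\,u^\top\Sigma_X^{-1}A$. Since $\delta\le1$ and $a_1(p)$ is bounded,

$$\delta\Big|\sum_i\gamma_ip(T_i)-L(p)\Big|\le C\big(|A|+|A+\delta Su|\big),$$

which proves the proposition. ∎
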